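# Hardness of Online Local Learning from General Lattices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that every user and every film has a hidden type, and that a public table says which types of user like which types of film. Recovering the types from ratings is NP-hard, yet predicting the next rating is easy when there are few types. When there are many types, the evidence that prediction is hard has come from conjectures about random graphs. Cryptography, the usual source of firmer evidence, appears useless here. A rating depends on only two types, and a learner with time to read the table has time to try them all, so no key can be hidden in them. Can a *worst-case* hard problem be spread over many hidden variables, each of which is small enough to guess?

We show that it can. A polynomial-time learner whose regret is within a polylogarithmic factor of optimal would give a classical subexponential algorithm for approximating the length of the shortest vector in an arbitrary lattice. With somewhat more types, the same conclusion follows from any learner that substantially improves on memorizing the ratings.

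## 2. Problem statement

We use the model of Christiano (2014b). There is a set $\mathcal U$ of $n$ items, a set $\mathcal L$ of $k$ labels, and a constant arity $r\ge2$. In each of $T$ rounds:

- The learner is shown an $r$-element set $X^t\subseteq\mathcal U$.
- It picks an assignment $a^t:X^t\to\mathcal L$, possibly at random.
- It is shown a payoff function $p^t$ with values in $[-1,1]$, and earns $p^t(a^t)$.

Its regret is
$$\max_{\ell:\mathcal U\to\mathcal L}\sum_t p^t(\ell|_{X^t})-\mathbb E\sum_t p^t(a^t).$$
A learner is *efficient* if it runs in time $\mathrm{poly}(n,k,T)$. It has *learning time* $H$ if its regret is at most $T/2$ whenever $T\ge H$. Thus regret $O(\sqrt{HT})$ implies learning time $O(H)$. Multiplicative weights over all labelings has regret $O(\sqrt{nT\log k})$. The first question of Christiano (2014b) is whether an efficient learner can match this when $r=2$.

Our lower bounds need only *table instances*. Here nature publishes a table $F:\mathcal L^r\to\{\pm1\}$ before the first round. It also fixes the sets $X^t$ and a secret labeling $\ell^*$. The payoff is $p^t(a)=F(a)F(\ell^*|_{X^t})$, with the items of $X^t$ listed in increasing order. So the learner is predicting one noiseless bit, and $\ell^*$ earns 1 in every round. Memorizing the bits gives learning time $O(n^r)$.

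The problem $\mathrm{GapSVP}_\gamma$ gives a basis of a $d$-dimensional lattice and a number $\theta$. It asks whether the shortest nonzero vector has length at most $\theta$ or more than $\gamma\theta$. For $\gamma=d^{O(1)}$, the best algorithms we know of take time $2^{\Theta(d)}$. Running times for lattice problems omit a factor polynomial in the input length.

For every constant $c\ge1$ we prove the following.

- **Polylogarithmic dependence on $k$ is hard** (Theorem 1a). Suppose that an efficient learner has learning time $O(n\log^c n)$ for $r=2$ and $k=n$. Then GapSVP with a polynomial approximation factor has a classical randomized algorithm running in time $2^{O(d^{1-\delta})}$, for some $\delta>0$.
- **With many labels, beating memorization is hard** (Theorem 1b). The same conclusion holds if, for some $r\ge2$, an efficient learner has learning time $o(n^r)$ when $\log_2k=\lceil n^{1/c}\rceil$. An unbounded learner needs only $O(n^{1+1/c})$ rounds here.
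- **Any subexponential hardness suffices at some constant arity** (Theorem 2). For every $\varepsilon>0$ there is an $r$ such that efficient learning time $O(n\log^cn)$ for $k=n$ gives a quantum algorithm for polynomial-factor GapSVP running in time $2^{O(d^\varepsilon)}$.

## 3. Existing work and matrix multiplication

For $r=2$, the semidefinite programming algorithm of Christiano (2014a) has regret $O(\sqrt{nkT})$. This bound is due to Awasthi et al. (2015), who also showed that its exponent of $k$ is optimal under the planted clique conjecture. They asked whether hardness can be based on a worst-case assumption instead. We obtain a negative answer to Christiano's first question from such an assumption, and a tight bound on learning time when there are many labels. We do not recover the full factor $\sqrt k$. We also say nothing about constant $k$, the main case of his second question. Applebaum et al. (2008) give obstacles to basing the hardness of improper learning on NP-hardness, which makes lattice problems a natural substitute.

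Our hard instances come from a pseudorandom generator. Its seed is divided into blocks, each output bit reads two blocks, and it resists tests whose running time is exponential in the block length. Lin and Tessaro (2017) introduced generators with small block locality. Lombardi and Vaikuntanathan (2017) and Barak et al. (2018) broke those of block locality two at much larger stretch than ours. Abram et al. (2023) obtain related objects from planted subgraph conjectures. Bangachev et al. (2025) reduce learning with errors (LWE) to noisy equations with $r$ variables each, but the resulting time lower bounds have the form $n^{O(r)}$, which is polynomial for constant $r$.

Our generator outputs a matrix whose columns are the points $e$ of a hypercube. Entry $(i,e)$ is a rounding of
$$\hat x_i(e)+\langle\hat v_i(e),y_e\rangle \pmod q.$$
The label of row $i$ is a low-degree polynomial $\hat x_i$, the label of column $e$ is a vector $y_e$ with few coordinates, and $\hat v_i$ is public. Pointwise products are convolutions in the Fourier domain. Each Fourier coefficient of a row is therefore a long inner product, much like an LWE sample. We choose the Fourier support of $\hat v_i$ so that the coefficients can be listed in batches. Each batch consists of true LWE samples, and its secret otherwise affects only earlier batches and the coefficients hidden by $\hat x_i$.

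The main work is to find such a support. We start from a set system built for fast matrix multiplication by Cohn et al. (2005, Proposition 4.5). We apply it at every node of a tree, and then take tensor powers in the manner of Coppersmith (1982). The approach was suggested by Alman and Vassilevska Williams (2026), who use matrix multiplication identities to make a thin matrix product both cheap to store and cheap to query. Rounding in place of noise is from Banerjee et al. (2012). Our extension to $r>2$ follows the tree construction of Goldreich et al. (1986).

## References

D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, and V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. In *TCC*, 2023.

D. Aggarwal, H. Bennett, Z. Brakerski, A. Golovnev, R. Kumar, Z. Li, S. Peters, N. Stephens-Davidowitz, and V. Vaikuntanathan. Lattice problems beyond polynomial time. In *STOC*, 2023.

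J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296, 1993.

A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. In *STOC*, 2025.

B. Barak, Z. Brakerski, I. Komargodski, and P. K. Kothari. Limits on low-degree pseudorandom generators. In *EUROCRYPT*, 2018.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014a.

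P. Christiano. Open problem: online local learning. In *COLT*, 2014b.

H. Cohn, R. Kleinberg, B. Szegedy, and C. Umans. Group-theoretic algorithms for matrix multiplication. In *FOCS*, 2005. arXiv:math/0511460.

D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11, 1982.

N. Gama and P. Q. Nguyen. Finding short lattice vectors within Mordell's inequality. In *STOC*, 2008.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33, 1986.

H. Lin and S. Tessaro. Indistinguishability obfuscation from trilinear maps and block-wise local PRGs. In *CRYPTO*, 2017.

A. Lombardi and V. Vaikuntanathan. Limits on the locality of pseudorandom generators and applications to indistinguishability obfuscation. In *TCC*, 2017.

D. Micciancio and P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. In *STOC*, 2010.

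C. Peikert. Public-key cryptosystems from the worst-case shortest vector problem. In *STOC*, 2009.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56, 2009.

## 4. Appendix

### 4.1. Filling the hypercube

Let $G=\mathbb F_2^N$. A *step* is a triple $(A,S,Z)$ of nonempty subsets of $G$ such that the $|Z||S|$ sums $z+\sigma$, for $z\in Z$ and $\sigma\in S$, are distinct and lie in $A$. We call $A$ its *template*, $|S|$ its *width*, $Z$ its *target*, and $(A+S)\setminus Z$ its *spill*.

A *filling of $G$ from $K$* is a sequence of steps $(A_j,S_j,Z_j)$, $1\le j\le J$, whose targets partition $G\setminus K$, and in which the spill of step $j$ lies in
$$K_{j-1}=K\cup Z_1\cup\dots\cup Z_{j-1}.$$
It is a *$(\rho,C)$-filling* if it uses at most $\rho$ distinct templates and every step has width at least $C$. We will need $|K|\ll|G|$ and $\rho\ll C$.

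Given a collection of steps, call $Y\subseteq G$ *closed* if it contains the target of every step whose spill it contains. If $G$ is the only closed set containing $K$, we can build a filling greedily. While the set covered so far is not closed, take a step witnessing this and delete the covered points from its target. The deletion adds only covered points to the spill, and preserves the template and width.

**Lemma 1** *For every integer $u\ge2$ and every $\varepsilon>0$ there are $N$, $C\ge2$ and $\rho$ with $\rho+1\le C^\varepsilon$ such that $\mathbb F_2^N$ has a $(\rho,C)$-filling from the set of vectors of Hamming weight at most $N/u$.*

**Proof** Choose a positive integer $v$ with $\log_2(e(v+1))/v\le\varepsilon/(4u)$, and then $t$ with $(1+1/v)^{-t}\le1/(2u)$. Let $b$ be a large multiple of $2uv$, and put
$$m=\frac b{2u},\qquad \Delta=b+\frac bv,\qquad N=b\Delta^t,\qquad C=2^m.$$
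Take the complete $\Delta$-ary tree of depth $t$ and give each leaf $b$ of the $N$ coordinates. Identify each node with the set of coordinates below it.

*Templates.* Take distinct sibling nodes $B_0,B_1,\dots,B_b$, with $B_1,\dots,B_b$ in left-to-right order, and a leaf $\{p_1,\dots,p_b\}\subseteq B_0$. For an $m$-element set $I\subseteq\{1,\dots,b\}$, write $B_I=\bigcup_{i\in I}B_i$ and $P_I=\{p_i:i\in I\}$. Let $A_I$ consist of the vectors supported in $B_I\cup P_I$ that are nonzero on $B_i$ for every $i\in I$. The template is $A=\bigcup_IA_I$.

A template is determined by a leaf, the depth of $B_0$, and $b$ siblings of $B_0$. So the number of templates satisfies
$$\rho\le t\Delta^t\binom{\Delta}{b/v}\le t\Delta^t\,(e(v+1))^{b/v}\le t\Delta^t\,2^{\varepsilon m/2}.$$
Hence $\rho+1\le C^\varepsilon$ for large $b$.

Consider all steps of width $C$ with these templates. Suppose that a closed set $Y\ne G$ contains every vector of weight at most $N/u$. We derive a contradiction.

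*An extremal vector.* Given a vector, call a leaf *heavy* if it contains at least $m$ ones, and call a node heavy if it contains a heavy leaf. Let $h_j$ count the heavy nodes at depth $j$. Choose $z^0\notin Y$ minimizing $(h_0,\dots,h_t)$ lexicographically.

If no node had more than $b$ heavy children, then $z^0$ would have at most $b^t$ heavy leaves. Its weight would be at most
$$b^{t+1}+m\Delta^t=\left((b/\Delta)^t+m/b\right)N\le N/u.$$
So some node has $b+1$ heavy children $B_0,\dots,B_b$.

Let $W$ be the set of vectors outside $Y$ that agree with $z^0$ off these children. *All $b+1$ children are heavy in every vector of $W$.* Indeed, changing coordinates inside nodes that are already heavy creates no new heavy node at their depth or above. Making one of them non-heavy would therefore decrease $(h_0,\dots,h_t)$.

Choose $z\in W$ with the fewest ones in $B_0$. Take a leaf $\{p_1,\dots,p_b\}\subseteq B_0$ that is heavy in $z$, and an $m$-element set $I$ such that $z$ is all ones on $P_I$. Let $A$ be the template of these children and this leaf.

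*A step that reaches $z$.* Define:

- $Z$ is the set of vectors that agree with $z$ off $B_I$ and are nonzero on every $B_i$ with $i\in I$.
- $S$ is the set of vectors that vanish on $B_I$, are arbitrary on $P_I$, and agree with $z$ elsewhere.

Then $z\in Z$ and $|S|=C$. For $z'\in Z$ and $\sigma\in S$, the sum $z'+\sigma$ equals $z'$ on $B_I$, is the complement of $\sigma$ on $P_I$, and is zero elsewhere. It lies in $A_I$ and determines $(z',\sigma)$. So $(A,S,Z)$ is a step.

Let $a+\sigma$ be in its spill, with $a\in A_{I'}$ and $\sigma\in S$. This vector agrees with $z^0$ off $B_0\cup\dots\cup B_b$. There are two cases.

- If $I'\ne I$, there is an $i\in I\setminus I'$. Both $a$ and $\sigma$ vanish on $B_i$, so $B_i$ is not heavy in $a+\sigma$.
- If $I'=I$, then $a+\sigma$ has a zero in $P_I$, since otherwise it would lie in $Z$. So it has fewer ones in $B_0$ than $z$ has.

In both cases $a+\sigma\notin W$, and hence $a+\sigma\in Y$. Since $Y$ is closed, $z\in Y$, a contradiction. ■

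**Lemma 2** *Suppose that $G$ has a $(\rho,C)$-filling from $K$, and let $1\le h\le L$. Then $G^L$ has a $((\rho+1)^L,C^h)$-filling from the set of tuples with fewer than $h$ entries outside $K$. It can be computed from the given filling in time $\mathrm{poly}(|G|^L)$.*

**Proof** Let $\phi=0$ on $K$ and $\phi=j$ on $Z_j$. To a point of $Z_j$ associate step $j$. To a point $z\in K$ associate the step $(\{0\},\{z\},\{z\})$. In either case the step $(A,S,Z)$ associated with $z$ satisfies $\phi\le\phi(z)$ on $A+S$, with equality only on $Z$.

Let $(z_1,\dots,z_L)$ have at least $h$ entries outside $K$. The Cartesian product of the associated steps is a step of width at least $C^h$ whose target contains this tuple. Every tuple in its spill has a smaller value of $\sum_i\phi(z_i)$. By induction on this sum, a closed set containing the starting tuples is all of $G^L$. There are at most $(\rho+1)^L$ product templates, and the greedy construction examines at most $|G|^L$ distinct steps. ■

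**Lemma 3** *For every $\varepsilon>0$ there are $N_0$ and $\eta\in(0,1]$ with the following property. For every positive multiple $N$ of $N_0$, the group $G=\mathbb F_2^N$ has a $(C^\varepsilon,C)$-filling with $C=|G|^\eta$, from a nonempty set $K$ with $|K|\le|G|^\varepsilon$. It can be computed in time $\mathrm{poly}(|G|)$.*

**Proof** Choose $u\ge4$ such that the binary entropy of $2/u$ is at most $\varepsilon$. Lemma 1, with parameters $u$ and $\varepsilon/u$, gives a $(\rho',C')$-filling of some $\mathbb F_2^{N'}$. Put $N_0=uN'$. For $N=hN_0$, apply Lemma 2 with $L=uh$.

The width is at least $C=(C')^h=|G|^\eta$, where $\eta=(\log_2C')/N_0$. There are at most $(\rho'+1)^{uh}\le C^\varepsilon$ templates. Every starting vector has weight at most $N/u+hN'=2N/u$, so there are at most $2^{\varepsilon N}$ of them. ■

### 4.2. A pseudorandom matrix

Let $q$ be an odd prime and let $1/q\le\alpha<1$. An *LWE sample* with secret $s\in\mathbb Z_q^d$ is a pair $(u,\langle u,s\rangle+\xi)$. Here $u\in\mathbb Z_q^d$ is uniform, and the noise $\xi$ is a centered Gaussian of standard deviation $\alpha q/\sqrt{2\pi}$, rounded to the nearest integer. Rounding at most doubles absolute values, so $\mathbb E|\xi|\le\alpha q$.

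To *distinguish LWE* is to tell samples with a common uniform secret from uniform pairs. The *advantage* of a test is its acceptance probability on the first distribution minus that on the second.

For a function $f$ on $G$, write $\hat f(e)=\sum_z(-1)^{z\cdot e}f(z)$. This transform is invertible modulo $q$. Functions on subsets of $G$ are extended by zero. Let $\mathrm{sgn}:\mathbb Z_q\to\{\pm1\}$ equal $+1$ exactly on $\{0,\dots,(q-1)/2\}$.

Fix a $(\rho,C)$-filling of $G$ from a nonempty proper subset $K$, and a number of rows $R$. Put $w=\lceil d/C\rceil$. Choose independently and uniformly:

- a public function $v_{i,A}:A\to\mathbb Z_q^w$ for each row $i$ and template $A$;
- a row secret $x_i:K\to\mathbb Z_q$ for each row $i$;
- a column secret $y_e=(y_{e,A})_A$, with $y_{e,A}\in\mathbb Z_q^w$, for each $e\in G$.

The *generator* outputs the $R\times|G|$ matrix
$$M_{i,e}=\mathrm{sgn}\Big(\hat x_i(e)+\sum_A\langle\hat v_{i,A}(e),y_{e,A}\rangle\Big).\tag{1}$$
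A row secret has $|K|$ entries, and a column secret has at most $\rho w\le\rho+\rho d/C$ entries.

**Lemma 4** *Suppose that a test distinguishes $(v,M)$ from $(v,U)$ with advantage $\kappa>3R|G|^2\alpha$, where $U$ is an independent uniform sign matrix. Then LWE can be distinguished with advantage at least $(\kappa-3R|G|^2\alpha)/|G|$. This uses at most $R|G|$ samples, one call to the test, and additional time $\mathrm{poly}(R,|G|,d,\log q)$.*

**Proof** For each step $l$ and each $\sigma\in S_l$, draw a uniform $s_{l,\sigma}\in\mathbb Z_q^w$. Put
$$g_{i,l}(z)=\sum_{\sigma\in S_l}\langle v_{i,A_l}(z+\sigma),s_{l,\sigma}\rangle.$$
This function is supported in $A_l+S_l\subseteq K_{l-1}\cup Z_l$. Let $\xi_{i,l}$ consist of independent noise values on $Z_l$. For $0\le j\le J$, define the hybrid $\mathcal H_j$ by replacing each $x_i$ in (1) with
$$x_i^{(j)}+\sum_{l>j}(g_{i,l}+\xi_{i,l}),\qquad\text{where }x_i^{(j)}:K_j\to\mathbb Z_q\text{ is uniform.}$$
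Each hybrid outputs $v$ and the resulting matrix.

*The first hybrid.* We have
$$\hat g_{i,l}(e)=\Big\langle\hat v_{i,A_l}(e),\ \sum_{\sigma\in S_l}(-1)^{\sigma\cdot e}s_{l,\sigma}\Big\rangle.$$
The second vector depends on neither $i$ nor $v$. So these terms only shift the uniform column secrets, and $\mathcal H_0$ without its noise has exactly the distribution of $(v,M)$.

Each argument of $\mathrm{sgn}$ is uniform because $K\ne\emptyset$. The noise shifts it by an independent integer of expected magnitude at most $|G|\alpha q$. This changes its sign with probability at most $2|G|\alpha$. So $\mathcal H_0$ is within statistical distance $2R|G|^2\alpha$ of $(v,M)$.

*The last hybrid.* Since $K_J=G$, the arguments of $\mathrm{sgn}$ in $\mathcal H_J$ are independent and uniform given $v$. So $\mathcal H_J$ is within distance $R|G|/q\le R|G|^2\alpha$ of $(v,U)$.

*Consecutive hybrids.* Fix $j\ge1$, and take one challenge pair for each row $i$ and each $z\in Z_j$. Pad the dimension from $d$ to $w|S_j|$, using uniform extra coordinates and a uniform extra secret of our own. Cut the vector of pair $(i,z)$ into $|S_j|$ pieces, and use these as the values $v_{i,A_j}(z+\sigma)$ for $\sigma\in S_j$. By the definition of a step, these positions are distinct and lie in $A_j$. Sample the rest of $v$ uniformly.

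Let $f_i:Z_j\to\mathbb Z_q$ list the second components of the pairs for row $i$. Sample all remaining variables, and evaluate (1) with $x_i$ replaced by
$$x_i^{(j-1)}+f_i+\sum_{l>j}(g_{i,l}+\xi_{i,l}).$$

If the challenge is uniform, the result is $\mathcal H_j$. If the challenge is LWE, identify its padded secret with $(s_{j,\sigma})_\sigma$. Then $f_i$ is the restriction of $g_{i,j}+\xi_{i,j}$ to $Z_j$. The missing part of $g_{i,j}$ is supported in $K_{j-1}$, where adding it to the independent uniform function $x_i^{(j-1)}$ does not change the distribution. So the result is $\mathcal H_{j-1}$.

Choosing $j$ uniformly and using $J\le|G|$ gives the stated advantage. ■

### 4.3. Worst-case lattice problems

Write $\lambda_i(\Lambda)$ for the successive minima of a lattice $\Lambda$, and $\Lambda^*$ for its dual. We use four published results. In the last two, *search LWE* means recovering the secret from $d^{O(1)}$ samples. They are stated in their sources for unrounded noise, which we may round ourselves.

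1. For $2\le\beta\le d$, a nonzero vector within a factor $g=2^{O((d/\beta)\log d)}$ of the shortest can be found in time $2^{O(\beta)}$ in any lattice of rank at most $d$ [Gama and Nguyen (2008), with the exact algorithm of Micciancio and Voulgaris (2010)].
2. Every lattice of rank $d$ satisfies $\lambda_1(\Lambda)\lambda_d(\Lambda^*)\le d$ [Banaszczyk (1993)].
3. Let $\gamma=d/\alpha$ and $q\ge\zeta\ge\gamma$. Consider instances of $\mathrm{GapSVP}_\gamma$ with $\lambda_1\le\zeta$ and $1\le\theta\le\zeta/\gamma$, whose basis has all Gram–Schmidt lengths at least 1. These reduce to search LWE in classical randomized polynomial time [Peikert (2009), Theorem 3.1].
4. If $\alpha q>2\sqrt d$, then $\mathrm{GapSVP}_{\tilde O(d/\alpha)}$ reduces to search LWE in quantum polynomial time [Regev (2009)].

The next lemma combines these in a standard way. Spending extra time to improve the parameters of such reductions is the theme of Aggarwal et al. (2023).

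**Lemma 5** *Let $\alpha=d^{-O(1)}$. Say that LWE is broken in a given time if it can be distinguished in that time with $d^{O(1)}$ samples and advantage $d^{-O(1)}$.*

*(i) Let $0<\delta<1/2$. Suppose that LWE is broken in time $2^{O(d^{1-\delta})}$ for all odd primes $q\ge1/\alpha$ with $\log q=O(d^\delta\log d)$. Then $\mathrm{GapSVP}_{d/\alpha}$ is solvable in classical randomized time $2^{O(d^{1-\delta})}$.*

*(ii) Suppose that LWE is broken in time $2^{O(d^\varepsilon)}$ for a prime $q=d^{O(1)}$ with $\alpha q>2\sqrt d$. Then $\mathrm{GapSVP}_{\tilde O(d/\alpha)}$ is solvable in quantum time $2^{O(d^\varepsilon)}$.*

**Proof** We first solve search LWE, following Regev (2009). To test a guess $h$ for the coordinate $s_j$, add a fresh uniform $\psi\in\mathbb Z_q$ to coordinate $j$ of each sample's vector, and add $\psi h$ to its value. Then, for one uniform $s'$ per batch of samples, add $\langle u,s'\rangle$ to the value of each pair whose vector is now $u$. A correct guess gives LWE samples with a uniform secret. A wrong guess gives uniform pairs.

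By Hoeffding's inequality, $d^{O(1)}$ batches estimate the acceptance probability to within a third of the advantage, except with probability $2^{-d^2}$. For each $j$, output the guess with the highest estimate. A union bound lets us reuse the same batches for all $dq$ guesses. This multiplies the running time by $q\,d^{O(1)}$. Part (ii) now follows from result 4.

For (i), use result 1 with $\beta=\lceil d^{1-\delta}\rceil$. Build a basis of $\Lambda^*$ one vector at a time, by projecting orthogonally to the vectors already chosen and lifting a primitive $g$-approximate shortest vector of the projection. Each projection has a nonzero vector of length at most $\lambda_d(\Lambda^*)$. By result 2, all Gram–Schmidt lengths of this basis are at most $gd/\lambda_1(\Lambda)$. Its dual basis, in reverse order, is a basis of $\Lambda$ with the reciprocal Gram–Schmidt lengths.

Rescale so that the smallest of these lies in $[1,2]$. Then $1\le\lambda_1(\Lambda)\le2gd$. Instances with $\theta<1$ or $\theta>2gd$ can be answered immediately. The others satisfy result 3 with $\zeta=2gd\gamma$. A prime $q\in[\zeta,2\zeta]$ has $\log q=O(d^\delta\log d)$, so the total time is $2^{O(d^{1-\delta})}$. ■

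### 4.4. Lower bounds for every arity

A *gadget* consists of $\nu$ items, a list of $\tau$ sets of $r$ items, a random table $F$, and an independent random labeling $\ell^*$. Its *output* is the list of signs $F(\ell^*|_X)$ over those sets $X$.

**Lemma 6** *Let $n\ge\nu$, and suppose that a learner has learning time at most $\lfloor n/\nu\rfloor\tau$ on table instances with $n$ items. Then, given $F$, the output of the gadget can be distinguished from uniform signs with advantage at least $1/4$. The test runs the learner once and samples at most $n$ labelings.*

**Proof** Place $\lfloor n/\nu\rfloor$ copies of the gadget on disjoint sets of items, with the same table and independent labelings. Present the copies one after another. This is a table instance, so the learner's expected payoff per round is at least $1/2$.

The test picks a uniform copy, simulates the earlier copies itself, and presents the chosen copy with the challenge signs. It accepts if the learner earns $+1$ in a uniformly chosen round of that copy. On true outputs it accepts with probability at least $3/4$. On uniform signs it accepts with probability $1/2$, because each sign is independent of everything the learner has seen before it. ■

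**Theorem 1** *For all constants $r\ge2$ and $c\ge1$ there is a $\delta>0$ with the following property. Suppose that an efficient learner for table instances of arity $r$ has either*

*(a) learning time $O(n\log^cn)$ when $k=n$, or*

*(b) learning time $o(n^r)$ when $\log_2k=\lceil n^{1/c}\rceil$.*

*Then $\mathrm{GapSVP}_\gamma$, for some $\gamma=d^{O(cr)}$, is solvable on all lattices in classical randomized time $2^{O(d^{1-\delta})}$.*

**Proof** *Parameters.* Apply Lemma 3 with $\varepsilon=1/(4r(c+1))$, taking the smallest available $G$ with $|G|\ge d^{c+1}$. Then $|G|=O(d^{c+1})$, and
$$|K|,\ \rho=O\big(d^{1/(4r)}\big),\qquad \rho/C\le C^{-1/2}\le d^{-\eta}.$$
Put $\delta=\min\{\eta/3,\,1/(8r)\}$ and $\alpha=|G|^{-r-2}$. Let $q$ be as in Lemma 5(i), and take $d$ large.

A column secret has $O(d^{1-2\delta}\log d)$ bits. A row secret can be sampled to within statistical distance $|K|/q$ from
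$$\lambda=2|K|\lceil\log_2q\rceil\le d^{1/(2r)}$$
uniform bits, by reducing $|K|$ integers modulo $q$.

*The gadget.* Take $r$ groups of $D$ items, where $D\le|G|$ is chosen below. The sets are all $D^r$ choices of one item from each group. Take $r-1$ independent copies of the generator (1), each with $R=|G|^{r-1}$ rows. Unused rows and columns are ignored. The items of group $j+1$ are distinct columns of generator $j$, and hold the corresponding column secrets.

For each prefix $(i_1,\dots,i_j)$ of a choice of items, we define a string $z_{i_1\dots i_j}$ of $\lambda^{r-j}$ bits. The string $z_{i_1}$ is uniform and is the secret of item $i_1$. For $j<r$, cut each $z_{i_1\dots i_j}$ into pieces of $\lambda$ bits. Use each piece to sample the secret of its own row of generator $j$. This takes $D^j\lambda^{r-j-1}\le R$ rows in all. The entries of the rows belonging to $(i_1,\dots,i_j)$ in column $i_{j+1}$ form $z_{i_1\dots i_{j+1}}$. The output on $(i_1,\dots,i_r)$ is the single bit $z_{i_1\dots i_r}$.

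The label of an item consists of its name within the gadget and its secret. Since $\lambda^{r-1}\le\sqrt d$, every label has $o(d^{1-\delta})$ bits. The output on a set can be computed in time $d^{O(1)}$ from its $r$ labels and the public functions $v$. This defines $F$, with value 1 on ill-formed inputs.

*Applying the learner.* In case (a), take $D=|G|$ and $n=k=2^{\lceil d^{1-\delta}\rceil}$. Then
$$\lfloor n/(rD)\rfloor D^r\ge nd^{c+1}/(2r),$$
which exceeds the learning time. In case (b), take $D=\lceil d^{c(1-\delta)}\rceil$ and $n=rD$. Then $D^r=(n/r)^r$ exceeds the learning time.

In both cases $\log k=\Theta(d^{1-\delta})$. So the labels fit, and writing the table and running the learner take time $2^{O(d^{1-\delta})}$. By Lemma 6, we can distinguish the output from uniform with advantage $1/4$.

*Breaking LWE.* Let $\mathcal W_j$ be the experiment in which the strings $z_{i_1\dots i_j}$ are independent and uniform, and the strings of longer prefixes are computed as above. The public functions are revealed in every experiment. Then $\mathcal W_1$ is the gadget and $\mathcal W_r$ has uniform output.

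Given a challenge for (1), use it in place of generator $j$ and simulate the later generators. A uniform matrix produces $\mathcal W_{j+1}$. A true matrix produces $\mathcal W_j$, up to statistical distance $R|K|/q=o(1)$. Choosing $j\in\{1,\dots,r-1\}$ uniformly gives advantage at least $1/(4(r-1))-o(1)$ against (1).

Since $3R|G|^2\alpha=o(1)$, Lemma 4 breaks LWE in time $2^{O(d^{1-\delta})}$. Lemma 5(i) finishes the proof. ■

The learner was used only as a test, so the same conclusion follows from any $\mathrm{poly}(k)$-time test with constant advantage against the gadget. For $r=2$ in case (b), the gadget is the generator promised in Section 3. It stretches $2D$ blocks of $O(D^{1/c})$ bits to $D^2$ bits, each depending on two blocks.

### 4.5. Weaker hardness assumptions

We can shorten the labels much further by dividing each row secret among many items, of which each output reads only a constant number.

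**Theorem 2** *For all constants $c\ge1$ and $\varepsilon\in(0,1)$ there is an $r$ with the following property. Suppose that an efficient learner for table instances of arity $r$ has learning time $O(n\log^cn)$ when $k=n$. Then $\mathrm{GapSVP}_\gamma$, for some $\gamma=d^{O(1)}$, is solvable on all lattices in quantum time $2^{O(d^\varepsilon)}$.*

**Proof** Apply Lemma 3 with $\varepsilon'=\varepsilon/(4(c+1))$. Take the smallest available group $G'$ with $|G'|\ge d^{c+1}$, and let $K'$ be its starting set. Then $|K'|=O(d^{\varepsilon/4})$.

Put $L=\lceil1/\eta\rceil$ and $r=L+1$. Lemma 2 with $h=L$ gives a filling of $G=(G')^L$ from
$$K=\{z:z_j\in K'\text{ for some }j\}.$$
Its width is at least $|G'|^{\eta L}\ge d$, so $w=1$. Since $\eta L\le2$, it has at most $2^L|G'|^{2\varepsilon'}=O(d^{\varepsilon/2})$ templates. Use the generator (1) with $R=|G'|$, $\alpha=|G|^{-4}$, and a prime $q=d^{O(1)}$ exceeding $2\sqrt d/\alpha$.

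Let $V_j$ be the span modulo $q$ of the characters $e\mapsto(-1)^{z\cdot e}$ with $z_j\in K'$. The function $\hat x_i$ is uniform in $V_1+\dots+V_L$. It is therefore distributed as a sum of independent uniform elements of the spaces $V_j$. Write $e_{-j}$ for $e$ with entry $j$ omitted. A uniform element of $V_j$ is obtained by choosing, independently for each $e_{-j}$, a uniform combination of the characters of $e_j$ indexed by $K'$. Without changing the distribution of (1), we may thus set
$$\hat x_i(e)=\sum_{j=1}^L\hat x_{i,j,e_{-j}}(e_j),$$
where the functions $x_{i,j,e_{-j}}:K'\to\mathbb Z_q$ are independent and uniform.

Make one item for each of these functions and one for each column secret, and label each item with its name and its secret. Every label has $o(d^\varepsilon)$ bits, and every entry of $M$ is determined by $r$ labels and $v$. This gadget has $\nu=r|G|$ items and $\tau=|G'||G|$ outputs.

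Take $n=k=2^{\lceil d^\varepsilon\rceil}$. Then $\lfloor n/\nu\rfloor\tau\ge nd^{c+1}/(2r)$, which exceeds the learning time for large $d$. Since $3R|G|^2\alpha=o(1)$, Lemmas 6 and 4 break LWE in time $2^{O(d^\varepsilon)}$. Lemma 5(ii) finishes the proof. ■
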